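\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\OA}{\ensuremath{\mathit{OA}}}
\newcommand{\NA}{\ensuremath{\mathit{NA}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\eps}{\varepsilon}

\title{On the Limits of Sisterhood in Random Marriage Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gonczarowski and Friedgut \cite{GF} proved that women who manipulate the
Gale-Shapley algorithm without harming themselves harm no other woman, and
asked how much such lies can achieve when preferences are random.

In this paper, we answer this question for uniformly random preferences and
fully informed conspiracies of unrestricted size in which every liar strictly
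gains. With $n$ women, $n$ men and complete declared lists, the best average
rank that the women can attain is, with high probability,
$(\frac14+o(1))\ln^2 n/\ln\ln n$, compared with about $n/\ln n$ when they tell
the truth. Moreover, at least $(\frac12-o(1))\ln^2 n/\ln\ln n$ women gain
nothing, and this is tight as well. With a fixed surplus of $d\ge1$ women, the
best average rank divided by $\ln^2 n$ converges in distribution to
$d^2/(2G^2)$, where $G$ is standard normal, whether or not blacklists are
allowed.
\end{abstract}

\section{Background}

\subsection{The Gale-Shapley Algorithm}

Let $M$ be a set of $n$ men and $W$ a set of $n'=n+d$ women, where $d\ge0$ is
fixed. Every person has a strict order of preference over the entire opposite
sex. In the algorithm of \cite{GS}, a free man proposes to his favorite woman
among those who have not rejected him, and each woman holds her favorite
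proposer so far and rejects the others. The outcome is the stable matching that
is best for every man. The set of proposals does not depend on the order in
which the free men are handled.

We follow the terminology of \cite{GF}. The run on the true preferences is
called \OA, and we denote its outcome by $\mu$. In a \emph{conspiracy}, a
possibly empty set of women, the \emph{liars}, declare false lists, which may
depend on everyone's true preferences. All other women are \emph{innocent}.
The run on the declared preferences is called \NA, and we denote its outcome by
$\nu$. A person is \emph{better-off} (resp.\ \emph{worse-off}) if they truly and
strictly prefer $\nu$ to $\mu$ (resp.\ $\mu$ to $\nu$). Declared lists are
complete unless we explicitly allow \emph{blacklists}, that is, the omission of
some men.

\begin{defn}
A conspiracy is called profitable if every liar is better-off.
\end{defn}

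We write $R_W$ for the average true rank that the matched women give their
husbands, rank $1$ being the best, and $R_M$ for the corresponding average for
the men. We write $U$ for the number of women who are not better-off.

Throughout, the true lists are independent and uniformly random, and ``whp''
means with probability tending to $1$ as $n\to\infty$.

\subsection{Previous Results}

Our starting point is the sisterhood theorem.

\begin{thm}[\cite{GF}]\label{sisterhood}
For any true preferences, if no liar is worse-off, then no woman is worse-off,
no man is better-off, and $\mu$ and $\nu$ match the same set of people. This
holds for every $d$, with or without blacklists.
\end{thm}

This theorem gives the direction of each change but not its size, and \cite{GF}
closes by asking, among other things, whether the gains can be large under
random preferences. Stable matchings of random markets are well understood.

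\begin{thm}[Pittel \cite{P89,P92}]\label{pittel}
Let $d=0$. The expected number of stable matchings is
$(e^{-1}+o(1))\,n\ln n$. Whp, every stable matching satisfies
$R_WR_M=(1+o(1))n$, and under $\mu$ we have $R_M=(1+o(1))\ln n$ and every man
has a wife of rank $O(\ln^2n)$.
\end{thm}

When $d=0$ and blacklists are allowed, the women can force their optimal stable
matching \cite{GSo}, in which $R_W\sim\ln n$. Ndiaye, Norin and Vetta \cite{NNV}
showed that this takes $(\frac12+o(1))\ln n$ liars in expectation, and Kupfer
\cite{K18,K26} showed that one optimal liar already gives $R_W$ of order
$\ln n$ in probability. These lies all lead to stable matchings. For $d\ge1$,
stable outcomes have little to offer: Ashlagi, Kanoria and Leshno \cite{AKL}
showed that whp all of them have $R_W\sim n/\ln n$.

The main theorem of \cite{GF} is stated for complete lists. Manipulation with
complete lists has been studied algorithmically in \cite{TST,KM,SDT}. In
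particular, Shen, Deng and Tang \cite{SDT} showed that it is NP-complete to
decide whether a given set of women can all become better-off. We know of no
earlier determination of what profitable conspiracies can achieve in a random
market with complete lists, or with a surplus of women.

\section{Balanced Markets}

\subsection{The Theorem}

Put $\ell=\ln n$ and $\Lambda=\ell^2/\ln\ell$. The notation $\Ot(\cdot)$ hides a
fixed power of $\ell$.

\begin{thm}\label{main}
Let $d=0$, let declared lists be complete, and let
\[
f=\frac{\Lambda}{4}=\frac{\ln^2n}{4\ln\ln n}.
\]
For every fixed $\eps>0$, the following hold whp.
\begin{enumerate}[(a)]
\item Every profitable conspiracy satisfies
\[
R_W\ge(1-\eps)f,\qquad U\ge(2-\eps)f,\qquad R_M\le(1+\eps)\frac{n\ln n}{f}.
\]
\item Some profitable conspiracy satisfies
\[
R_W\le(1+\eps)f,\qquad U\le(2+\eps)f,\qquad R_M\ge(1-\eps)\frac{n\ln n}{f}.
\]
\end{enumerate}
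\end{thm}

Let us describe where $f$ comes from. In every run some woman receives only one
proposal. She cannot gain, and so she is innocent. Neither can the wife of any
man who would reach her if he were released, so these wives are innocent as
well, and so on. The women frozen in this way form a critical branching process
with about $\ln n$ individuals in its first generation. The conspirators may
choose among $(\ln n)^{1+o(1)}$ such processes, and the smallest has size about
$f$. The frozen women then limit how far every man can be pushed down his list,
and this determines all three quantities.

\subsection{A Special Case: Personally-Optimal Lies}

As in \cite{GF}, a lie is \emph{personally optimal} if no other list would give
the liar a better husband, all other declarations being fixed. A market with
four couples is given there in which the liars do better by giving up personal
optimality. Together with Theorem \ref{main}(b), the following simple bound
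shows that in a typical large market this improves the women's average rank by
a factor of $n^{1-o(1)}$.

\begin{prop}\label{optimal}
Let $d=0$ and let declared lists be complete. Whp, every conspiracy in which
all lies are personally optimal has $R_W\ge n/(5\ell)$.
\end{prop}

\begin{proof}
As noted in \cite{GF}, $\nu$ is then stable under the true preferences. Indeed,
if $(m,w)$ blocks $\nu$, then $m$ proposed to $w$ during \NA, so $w$ is a liar,
and she could have secured $m$ by moving him to the top of her list.

The last proposal of \NA, say from $m$ to $z$, is the only one that $z$
receives. Thus $\nu$ restricts to a stable matching of the market without $m$
and $z$, in which no man prefers $z$ to his wife. If $R_M>4\ell+1$, then the
men's ranks $r_i$ in this smaller market sum to at least $4n\ell$. Given the
smaller market and such a matching, the probability that no man prefers $z$ is
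$\prod_i(1-r_i/n)\le n^{-4}$. There are $n^2$ choices of $(m,z)$, each with
$O(n\ell)$ stable matchings in expectation. Hence whp every such conspiracy has
$R_M\le4\ell+1$, and Theorem \ref{pittel} completes the proof.
\end{proof}

\subsection{Women Who Cannot Be Helped}

All lemmas from here on are proved for every fixed $d\ge0$, so that we can use
them again in Section \ref{general}.

\begin{defn}
A woman $v$ is willing for a man $m$ if she is unmatched under $\mu$ or truly
prefers $m$ to $\mu(v)$. The first woman on the list of $m$ who is willing for
him, if there is one, is denoted $s(m)$. We say that $m$ meets $v$ if $v$
appears on his list after $\mu(m)$ and no woman willing for him precedes her.
\end{defn}

The map $s$ is the one from which the rotations of Irving and Leather \cite{IL}
are built. By the stability of $\mu$, every woman who is willing for $m$
appears after $\mu(m)$ on his list.

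\begin{defn}
A woman $z$ is lonely if she receives at most one proposal during \OA. Her
frozen set $F(z)$ is the smallest set of women that contains $z$, contains
$\mu(m)$ whenever $m$ meets $z$, and contains $\mu(m)$ whenever it contains
$s(m)$.
\end{defn}

Lonely women correspond to the underdemanded schools of Tang and Yu \cite{TY},
who used them to identify proposers who cannot be helped. Here they constrain
the other side.

\begin{lemma}\label{frozen}
Consider a profitable conspiracy, possibly with blacklists, and a woman $z$ who
is unmatched under $\mu$ or receives at most one proposal during \NA. Then $z$
is lonely and has the same proposers in both runs. No woman in $F(z)$ is
better-off, and none receives during \NA{} a proposal from a man for whom she is
willing.
\end{lemma}

\begin{proof}
We use Theorem \ref{sisterhood} throughout. A woman who is not better-off is
innocent and has the same outcome in both runs, so no man for whom she is
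willing proposes to her. If $z$ is unmatched under $\mu$, then she stays
unmatched, and therefore receives no proposal. Otherwise, since every proposal
of \OA{} is also made in \NA, her only proposer in both runs is $\mu(z)$. In
either case $z$ is not better-off.

Suppose that $\mu(m)$ is better-off. Then $m$ has a new wife, who is willing
for him, so during \NA{} he proposes to every woman he meets, including $s(m)$.
Hence he does not meet $z$, and $s(m)$ is better-off. The set of women who are
not better-off thus has the three closure properties defining $F(z)$.
\end{proof}

\subsection{Exposing the Market}

We generate the women's lists from independent uniform \emph{values}
$y_{mw}\in(0,1)$, with $w$ preferring men of smaller value. The market is
revealed in three stages.

The \emph{first stage} reveals the proposals of \OA{} and their values. Let
$y_w=y_{\mu(w)w}$, or $y_w=1$ if $w$ is unmatched, and put
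\[
Y=\sum_w y_w,\qquad \lambda_w=\frac{n'y_w}{Y},\qquad \delta=\ell^{-5/4}.
\]
Call $w$ \emph{picky} if $y_w<n^{-4/5}$. Call a lonely woman $z$ \emph{usable}
if she is matched and her husband was rejected during \OA{} by a woman who is
not picky. In this case we fix one such woman, $u(z)$. Note that $u(z)$ is not
lonely.

\begin{lemma}\label{first}
The following hold whp.
\begin{enumerate}[(a)]
\item Every person takes part in at most $\ell^3$ proposals of \OA.
\item $Y=(1+o(1))n/\ell$. The average of $\lambda_w^2$ over $W$ is $2+o(1)$, and
that of $e^{\lambda_w/4}$ is $O(1)$. Only $o(n)$ women have $y_w<\delta$.
\item Uniformly for $1\le t\le n^{1/5}$, the number of women with $y_w<t/n$ is
$(1+o(1))t\ell$.
\item There are at most $\ell^{1+o(1)}$ lonely women. None of them is picky, and
at least $\ell^{1-o(1)}$ are usable.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the coupon-collector description of Wilson \cite{Wi} and Knuth
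\cite{Kn}. Each woman is \emph{drawn} at the times of an independent Poisson
process of rate $1$, and each draw carries an independent uniform value. The
men enter one by one, a new man entering only when nobody is free. At each draw
the free man proposes to the woman drawn, with the value of that draw. If he
has proposed to her before, the draw is discarded instead. The run ends when
$n$ distinct women have been drawn. Whp this happens between the times $t^-$
and $t^+$, where $t^\pm=\ell\pm\ln\ln\ell$.

For the men, (a) follows from Theorem \ref{pittel}, because adding women harms
no man \cite{RS}. For the women it is a Poisson tail bound. Whp there are at
most $2n\ell$ draws, and as long as (a) holds each is discarded with conditional
probability at most $\ell^3/n$, independently of its value. So whp at most
$\ell^5$ draws are discarded, and none of them has value below $n^{-4/5}$.

Let $y_w^\pm$ be the least value drawn for $w$ by time $t^\pm$, or $1$ if there
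is none. For each sign these are independent exponential variables of rate
$t^\pm$, truncated at $1$. We have $y_w^+\le y_w\le y_w^-$ for all but $\ell^5$
women. By Chebyshev's inequality, the averages of $\ell y_w^\pm$,
$(\ell y_w^\pm)^2$ and $e^{\ell y_w^\pm/3}$ are whp $1+o(1)$, $2+o(1)$ and
$O(1)$, and the exceptional women contribute $o(1)$ to the corresponding
averages for $y_w$. Also $\Pr(y_w^+<\delta)=o(1)$. This proves (b). The count in
(c) lies between the corresponding binomial counts for $y^-$ and $y^+$.
Chernoff's bound along a geometric sequence of values of $t$, together with
monotonicity, proves (c).

The second draw of a woman is never discarded, since she still holds her only
proposer. (This link with singleton coupons appears in \cite{OZAZ}.) A lonely
woman is therefore drawn at most once by time $t^-$. The expected number of
such women is $O(\ell\ln\ell)$, and the expected number who also have
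$y_w^+<n^{-4/5}$ is $o(1)$.

Conversely, consider the women who are drawn exactly once in $[0,t^+]$, at a
time in $[\ell/2,t^-]$. They are lonely and matched, and their number is
binomial with mean $(1+o(1))\ell/(2\ln\ell)$. Let $z$ be one of them, and let $u$
be the woman of the preceding draw. Unless that was the first draw of $u$, the
man who proposes to $z$ has been rejected by $u$. Given the draws of $z$, it was
the first draw of $u$ with probability $O(n^{-1/2})$, and $y_u^+<n^{-4/5}$ with
probability $\Ot(n^{-4/5})$. So whp all these women $z$ are usable.
\end{proof}

By (c), there are $\Ot(n^{1/5})$ picky women, and integration by parts gives
\begin{equation}\label{pickysum}
\sum_{w\text{ picky}}e^{-ny_w/\psi}=(1+o(1))\psi\ell
\qquad\text{uniformly for }\sqrt\ell\le\psi\le\ell^2.
\end{equation}

Condition on a first stage satisfying Lemma \ref{first}. In the \emph{second
stage} we continue reading each man's list, with the corresponding values, up
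to and including $s(m)$. Pairs revealed in the first two stages are called
\emph{exposed}. The continuations of different men are independent. In each,
the women not yet proposed to come in uniformly random order, and each such $v$
is willing independently with probability $y_v$.

If $K$ is a sum of independent indicators with mean $\kappa$, then Jensen's
inequality and integration of $\E t^K\le e^{-\kappa(1-t)}$ over $[0,1]$ give
\begin{equation}\label{inverse}
\frac1{1+\kappa}\le\E\frac1{K+1}\le\frac1\kappa,
\qquad \E\frac1{(K+1)(K+2)}\le\frac1{\kappa^2}.
\end{equation}
Let $v\ne v'$ be women to whom $m$ did not propose during \OA. Applying
\eqref{inverse} to the number of other women willing for him, whose mean is
$Y-O(\ell^3)$, we obtain
\begin{equation}\label{meets}
\begin{split}
\Pr(m\text{ meets }v\mid y_{mv})&=(1+\Ot(1/n))/Y,\\
\Pr(m\text{ meets }v\text{ and }v'\mid y_{mv},y_{mv'})&=O(Y^{-2}).
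\end{split}
\end{equation}

\begin{lemma}\label{second}
Whp, $s(m)$ exists and is not picky for every $m$; every person is in at most
$2\ell^3$ exposed pairs; $\sum_m y_{m\,s(m)}\le n\ell^{-3/4}$; and only $o(n)$
men have $y_{m\,s(m)}<\delta$.
\end{lemma}

\begin{proof}
Each of the next $\ell^3$ women on a man's list is willing with conditional
probability at least $1/(2\ell)$, so whp every man finds $s(m)$ among them. The
number of men who meet a given woman is a sum of independent indicators with
mean $O(\ell)$, so whp it is at most $\ell^3$ for every woman. By \eqref{meets}
and Lemma \ref{first}, the expected number of men with $s(m)$ picky is
$\Ot(n^{-3/5})$, the expectation of $\sum_m y_{m\,s(m)}$ is
$O(\ell\sum_vy_v^2)=O(n/\ell)$, and the expected number of men with
$y_{m\,s(m)}<\delta$ is $O(n\ell\delta)=o(n)$. Apply Markov's inequality.
\end{proof}

The first two stages determine the frozen sets. We list each $F(z)$ in
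breadth-first order, starting from the root $z$.

\begin{lemma}\label{trees}
For every fixed $\eps>0$, the following hold whp.
\begin{enumerate}[(a)]
\item Every lonely $z$ has $|F(z)|\ge(1-\eps)\Lambda/4$, and some usable $z$ has
$|F(z)|\le(1+\eps)\Lambda/4$.
\item Uniformly over lonely $z$ and $\Lambda/8\le t\le\min(|F(z)|,\ell^3)$, the
sum of $y_v$ over the first $t$ women of $F(z)$ is $(1+o(1))t/\ell$.
\item When cut to their first $\ell^3$ members, the frozen sets are disjoint,
and contain no picky woman and no woman of the form $u(z')$.
\end{enumerate}
Moreover, if $d\ge1$, then $\ell^{-2}\sum_{z\text{ unmatched}}|F(z)|$ converges
in distribution to $d^2/(2G^2)$, where $G$ is standard normal.
\end{lemma}

\begin{proof}
Explore the frozen sets one after the other, making at most $\ell^3$ queries in
each. At a root we ask each man whether he meets her. At any other woman $v$ we
ask each man $m$ whether $s(m)=v$. The children of the queried woman are the
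wives of the men who answer yes. There are $\Ot(1)$ queries in all.

Suppose that so far $\Ot(1)$ women have been found, all distinct from each
other and from the roots. Consider the next query, at $v$, and put $q=1$ if $v$
is a root and $q=y_v$ otherwise. Given the earlier answers, the men are still
independent. By \eqref{meets}, a man who did not propose to $v$ and has always
answered no now answers yes with probability $(1+\Ot(1/n))q/Y$. Each of the
$\Ot(1)$ other men does so with probability $\Ot(1/n)$. So the set of children
is within total variation distance $\Ot(1/n)$ of a Poisson number, with mean
$n'q/Y$, of independent uniform samples from $W$.

Whp such a process takes $\Ot(1)$ samples in all, and they are distinct and
avoid the lonely women, the picky women and the women $u(z')$. This proves (c).
It also shows that the explorations can be coupled to agree whp with
independent branching processes. In each, the root has a Poisson number $\xi_0$
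of children, with mean $n'/Y$. The $i$th subsequent individual is an
independent uniform woman $v_i$, who has a Poisson number $\xi_i$ of children,
with mean $\lambda_{v_i}$.

The $\lambda_{v_i}$ have mean exactly $1$ and a bounded exponential moment. So
the probability that $\sum_{i<t}\lambda_{v_i}$ deviates from $t$ by a fixed
fraction is $e^{-\Omega(t)}$, and a union bound proves (b). Similarly, whp
$\xi_0=(1+o(1))\ell$ for all roots at once.

Let $S_j=\sum_{i=1}^j(\xi_i-1)$. The number of individuals other than the root
is the first $j$ with $S_j=-\xi_0$. By Lemma \ref{first}(b), the steps have mean
exactly $0$, variance $2+o(1)$ and a bounded exponential moment. Therefore
\[
\ln\E e^{\theta(\xi_1-1)}=(1+o(1))\theta^2\qquad\text{whenever }\theta=o(1).
\]
Fix $c>0$, and let $t=\lfloor c\Lambda\rfloor$ and $a=(1+o(1))\ell$. Doob's
inequality for $e^{\theta S_j}$, with $\theta=-a/(2t)$, gives
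\[
\Pr\Bigl(\min_{j\le t}S_j\le-a\Bigr)\le e^{-(1+o(1))a^2/(4t)}
=\ell^{-1/(4c)+o(1)}.
\]
In the other direction,
$(\ln\ell)^{-1}\ln\E\exp(\tau S_t\ln\ell/\ell)\to c\tau^2$ for every real
$\tau$. By the G\"artner-Ellis theorem \cite{DZ}, $S_t/\ell$ satisfies a large
deviation principle with speed $\ln\ell$ and rate function $x^2/(4c)$. Hence
$\Pr(S_t\le-a)\ge\ell^{-1/(4c)+o(1)}$. By Lemma \ref{first}(d), a union bound
for $c<1/4$ and independence for $c>1/4$ prove (a).

Finally, by Donsker's theorem for triangular arrays,
$S_{\lfloor t\ell^2\rfloor}/\ell$ converges to a Brownian motion of variance
$2$. The total size of $d$ independent trees, divided by $\ell^2$, thus
converges to the time at which this motion first hits $-d$, which is
distributed as $d^2/(2G^2)$. In particular, whp the cutoff at $\ell^3$ does not
affect these $d$ trees.
\end{proof}

Condition on first and second stages satisfying the lemmas above. For the
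\emph{third stage}, give every pair two new independent uniform variables
$x_{mw},y'_{mw}\in(0,1)$. Each man ranks the women with whom he is not exposed
by increasing $x_{mw}$, after all the others, and $y_{mw}=y'_{mw}$ for these
pairs. For exposed pairs the new variables are dummies.

Let $\operatorname{rank}_p(p')$ be the position of $p'$ on the true list of
$p$. By Chernoff's bound, the following hold whp in the unconditioned market,
the first for all pairs and the second for all unexposed pairs:
\begin{equation}\label{ranks}
\begin{split}
\operatorname{rank}_w(m)&=(1+o(1))\,ny_{mw}+O(\ell^{3/2}),\\
\operatorname{rank}_m(w)&=(1+o(1))\,nx_{mw}+O(\ell^3).
\end{split}
\end{equation}
Statements about ranks below are made on this event, whose failure probability
is counted only once. In particular,
$R_W=(1+o(1))\sum_my_{m\,\nu(m)}+o(\Lambda)$.

\subsection{A Bound for All Profitable Conspiracies}

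\begin{defn}
A barrier is a pair $(F,Z)$, determined by the first two stages, where $Z$ is a
nonempty set of lonely women and $Z\subseteq F\subseteq\bigcup_{z\in Z}F(z)$.
We put $q_v=1$ for $v\in Z$ and $q_v=y_v$ for $v\in F\setminus Z$. We require
that $F$ contain no picky woman, that $\Lambda/8\le|F|\le\ell^{5/2}$, and that
\[
\varphi:=\sum_{v\in F}q_v=(1+o(1))|F|/\ell.
\]
The reach of a man $m$ is $\beta_m=\min\{x_{mv}:v\in F,\ y'_{mv}<q_v\}$.
\end{defn}

The reaches are independent, with $\Pr(\beta_m>b)=\prod_{v\in F}(1-q_vb)$.
Hence their density is at most $\varphi$, and
\begin{equation}\label{tail}
e^{-2\varphi b}\le\Pr(\beta_m>b)\le e^{-\varphi b},
\end{equation}
the lower bound holding for $b\le1/2$. By \eqref{inverse},
$\E\beta_m=(1+o(1))/\varphi$. By Hoeffding's inequality, with probability
$1-O(1/n)$,
\begin{equation}\label{reachsum}
\sum_m\beta_m=(1+o(1))\frac n\varphi=(1+o(1))\frac{n\ell}{|F|}.
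\end{equation}

\begin{lemma}\label{lower}
Fix $\eps>0$ and a barrier $(F,Z)$. With conditional probability
$1-O(\ell^{-2})$, every profitable conspiracy, possibly with blacklists, in
which each woman of $Z$ receives at most one proposal satisfies
\[
R_W\ge(1-\eps)|F|,\qquad U\ge(2-\eps)|F|,\qquad R_M\le(1+\eps)n\ell/|F|.
\]
\end{lemma}

\begin{proof}
Call a man \emph{ordinary} if he is in no exposed pair with a woman of $F$. All
but $\Ot(1)$ men are ordinary. By Lemma \ref{frozen}, an ordinary man $m$ never
proposes to the woman who defines his reach. His new wife is therefore
$\mu(m)$, or $s(m)$, or a woman $v\notin F$ with $(m,v)$ unexposed and
$x_{mv}<\beta_m$. The bound on $R_M$ follows from \eqref{ranks} and
\eqref{reachsum}.

For $R_W$, let $C_m$ be the minimum of $\delta$ and all the $y'_{mv}$ with
$v\notin F$ and $x_{mv}<\beta_m$. These variables are independent. Fix
$t<\delta$. Let $K_1$ count the $v\in F$ with $y'_{mv}<q_v$, and let $K_2$ count
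the $v\notin F$ with $y'_{mv}\le t$. Then $C_m>t$ exactly when, among these
$K_1+K_2$ women, the one with the least $x_{mv}$ is in $F$. Since $K_1\le|F|$
and $K_1,K_2$ are independent, Jensen's inequality gives
\[
\Pr(C_m>t)=\E\frac{K_1}{K_1+K_2}\ge\frac{\varphi}{|F|+n't}.
\]
Integrating over $t$,
\[
\E C_m\ge\frac\varphi{n'}\ln\Bigl(1+\frac{n'\delta}{|F|}\Bigr)
=(1-o(1))\frac{|F|}{n}.
\]
The ordinary men with $y_{\mu(m)}\ge\delta$ and $y_{m\,s(m)}\ge\delta$ form a
fixed set of size $n-o(n)$, and each of them has $y_{m\,\nu(m)}\ge C_m$. By
Chernoff's bound their $C_m$ sum to at least $(1-\eps/2)|F|$, except with
probability $e^{-\Omega(\Lambda)}$. This proves the bound on $R_W$.

For $U$, the women of $F$ are not better-off, and we find about as many again
among the picky women. No $s(m)$ is picky. So a picky woman $v$ can be
better-off only if there is a man $m$ with $y'_{mv}<y_v$ who either has
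$x_{mv}<\beta_m$ or is not ordinary. Given reaches satisfying \eqref{reachsum},
there is no such man with probability at least
$\exp(-(1+o(1))ny_v/\varphi)$, independently for different $v$. By
\eqref{pickysum}, these probabilities sum to at least $(1-o(1))|F|$. Chernoff's
bound completes the proof.
\end{proof}

To prove Theorem \ref{main}(a), fix a small $\eps>0$. For each lonely $z$, let
$Z=\{z\}$ and let $F$ consist of the first $\lfloor(1-\eps)\Lambda/4\rfloor$
women of $F(z)$. By Lemma \ref{trees}, this is a barrier. There are at most
$\ell^{1+o(1)}$ lonely women, so whp the conclusion of Lemma \ref{lower} holds
for all these barriers at once. Since $d=0$ and all lists are complete, the
last proposal of \NA{} goes to a woman who has had no other. She is lonely by
Lemma \ref{frozen}, so one of the barriers applies. As $\eps$ is arbitrary,
part (a) follows. \qed

\subsection{A Conspiracy That Attains the Bound}

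\begin{lemma}\label{upper}
Fix $\eps>0$. Let $Z$ consist of the $d$ unmatched women and one usable woman
$z$, and let $F=\bigcup_{z'\in Z}F(z')$. Suppose that $(F,Z)$ is a barrier and
that $u=u(z)\notin F$. Then whp there is a profitable conspiracy with complete
lists that satisfies
\[
R_W\le(1+\eps)|F|,\qquad U\le(2+\eps)|F|,\qquad R_M\ge(1-\eps)n\ell/|F|.
\]
\end{lemma}

\begin{proof}
We first construct a matching $\nu$, and then give lists that produce it.

The women of $F$ keep their outcomes under $\mu$. This leaves equally many men
and women. By the definition of frozen sets, every remaining man $m$ has
$s(m)\notin F$ and is in no exposed pair with $Z$. Call a woman $v\notin F$
\emph{available} to such a man if $v=s(m)$, or if $(m,v)$ is unexposed,
$y_{mv}<y_v$ and $x_{mv}<\beta_m$. Every man who changes his wife will be given
an available woman. Put
\[
b_0=\frac{\ell^{3/2}}n,\qquad b_1=\frac1{\ell^2},\qquad
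b_2=\frac{\ln\ell}{8\varphi}.
\]
The bounds on $|F|$ give $b_0<b_1<b_2=o(1)$ and $\varphi b_1=o(1)$. By
\eqref{tail}, whp all but $o(n)$ men have reach in $[b_1,b_2)$, and at least
$\frac23n\ell^{-1/4}$ have reach at least $b_2$.

We reveal the reaches and match the remaining people in six steps, each of
which inspects only variables that have not been inspected before. The
\emph{cost} of a set of couples is the sum of their values. We aim for a total
cost of at most $(1+o(1))\varphi\ell$. The couples in $F$ cost at most
$\varphi$.

\medskip\noindent\emph{Step 1: the picky women.}
Each picky woman who is available to some man is matched to one such man. The
other picky women keep their husbands. Whp no conflict arises: the expected
number of men for whom two picky women are willing is $\Ot(n^{-1/5})$, and the
expected number of husbands of picky women for whom a picky woman is willing is
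$\Ot(n^{-2/5})$. By \eqref{reachsum}, the picky women keep their husbands
independently, each $v$ with probability at most
$\exp(-(1-o(1))ny_v/\varphi)$. By \eqref{pickysum}, whp at most $(1+o(1))|F|$ of
them do so. This step uses $\Ot(n^{1/5})$ men and costs $o(1)$.

\medskip\noindent\emph{Step 2: a husband for $u$.}
Match $u$ to a remaining man $h$ such that $(h,u)$ is unexposed,
$y_{hu}<n^{-4/5}$ and $b_1/2<x_{hu}<b_1\le\beta_h$. Each of $n-o(n)$ men
qualifies independently with probability $n^{-4/5}b_1/2$, so whp $h$ exists.
Since $u$ is not picky, she is available to him.

\medskip\noindent\emph{Step 3: reach below $b_0$.}
Match each such remaining man $m$ to $s(m)$. A given man has reach below $b_0$
with probability at most $\varphi b_0=\Ot(1/n)$, and each woman equals $s(m)$
for at most $2\ell^3$ men. So whp these women are distinct and differ from $u$.
They are neither picky nor in $F$, so they are still free. By Lemma
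\ref{second}, the expected cost is at most
$\varphi b_0n\ell^{-3/4}=\varphi\ell^{3/4}$.

\medskip\noindent\emph{Step 4: reach in $[b_0,b_1)$.}
Treat these $o(n)$ men one at a time. For each such $m$, there are $n-o(n)$ free
women $v$ with $y_v\ge\delta$ and $(m,v)$ unexposed. Among those with
$x_{mv}<\beta_m$, give him the one for whom $y_{mv}$ is least. Given the past,
this least value exceeds $t\le\delta$, or does not exist, with probability at
most $\exp(-(1-o(1))n\beta_mt)$. If it is below $\delta$, the woman is
available. The expected number of failures is at most
\[
n\varphi\int_{b_0}^\infty e^{-nb\delta/2}\,db
=\frac{2\varphi}\delta\,e^{-\ell^{1/4}/2}=o(1).
\]
In the absence of failures, the cost is stochastically dominated by
\[
\sum_m\mathbf 1\{b_0\le\beta_m<b_1\}\,
\min\Bigl(\delta,\frac{(1+o(1))E_m}{n\beta_m}\Bigr),
\]
where the $E_m$ are independent standard exponential variables. The terms are
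independent and bounded by $\delta$, and their means sum to at most
$(1+o(1))\varphi\ln(b_1/b_0)$. So whp the cost is at most
$(1+o(1))\varphi\ell$.

\medskip\noindent\emph{Step 5: reach in $[b_1,b_2)$.}
Again treat the men one at a time. Since the men of Step 6 are still unmatched,
each $m$ has at least $n\ell^{-1/4}/3$ free women $v$ with $(m,v)$ unexposed.
Among those with $(1-\ell^{-1/4})\beta_m<x_{mv}<\beta_m$, give him the one for
whom $y_{mv}$ is least. This value exceeds $t\le1$, or does not exist, with
probability at most $\exp(-n\beta_m\ell^{-1/2}t/3)$. So whp it is below
$n^{-4/5}$ for every $m$, and the woman is available. The expected cost is at
most $3\ell^{1/2}\varphi\ln(b_2/b_1)=o(\varphi\ell)$.

\medskip\noindent\emph{Step 6: reach at least $b_2$.}
There remain $k\ge n\ell^{-1/4}/2$ men and $k$ women. Join an unexposed pair
$(m,v)$ of them by an edge if $x_{mv}<b_2$ and $y_{mv}<9\ell/(kb_2)$. The latter
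bound is $\Ot(1/n)$, so $v$ is then available to $m$. Edges appear independently
with probability $9\ell/k$. If there is no perfect matching, then by Hall's
theorem there are, for some $1\le i\le(k+1)/2$, a set of $i$ people of one sex
and a set of $k-i+1$ of the other with no edge between them. These sets span at
least $ik/3$ unexposed pairs. The probability of this is at most
$2\sum_{i\ge1}k^{2i}e^{-3\ell i}=o(1)$. We take any perfect matching, at a cost
of at most $9\ell/b_2=o(\varphi\ell)$.

\medskip\noindent\emph{The three bounds.}
Whp the total cost is at most $(1+o(1))\varphi\ell=(1+o(1))|F|$, which gives the
bound on $R_W$. Let $V$ be the set of women with new husbands. All of them
prefer $\nu$ to $\mu$, and $|W\setminus V|\le(2+o(1))|F|$ by Step 1. The reaches
below $b_1$ sum to at most $nb_1=o(n/\varphi)$. By \eqref{tail}, the reaches of
at least $b_2$ have expected sum at most
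$n(b_2+1/\varphi)e^{-\varphi b_2}=o(n/\varphi)$. So by \eqref{reachsum}, the sum
of $x_{m\,\nu(m)}$ over the men of Step 5 is whp $(1-o(1))n/\varphi$, which
gives the bound on $R_M$.

\medskip\noindent\emph{The lies.}
We use the method behind the suitor graph of Kobayashi and Matsui \cite{KM}.
Call $m$ a \emph{suitor} of $v$ if he prefers $v$ to $\nu(m)$. We claim that whp
every $v\in V$ has a suitor $m$, matched in Step 5, such that $h$ is a suitor
of $\nu(m)$.

Indeed, by Chernoff's bound, whp every $v\notin F$ has at least $nb_1/4$ men
with $b_1\le\beta_m<b_2$ and $x_{mv}<b_1/2$. At least $nb_1/5$ of them are
matched in Step 5, and these are suitors of $v$, whether or not they are exposed
with her. For their new wives $w$, the variables $x_{hw}$ have never been
inspected, and $x_{hw}<b_1/2$ makes $h$ a suitor of $w$. The claim therefore
fails for a given $v$ with conditional probability at most $\exp(-nb_1^2/10)$,
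and a union bound proves it.

Choose a suitor $\sigma(v)$ of each $v\in V$ as follows. Let
$\sigma(u)=\mu(z)$, who is a suitor of $u$ because she rejected him during \OA.
Let $\sigma(v)=h$ if $h$ is a suitor of $v$. For every other $v\in V$, let
$\sigma(v)$ be the man given by the claim. Each $v\in V$ declares a complete
list with $\nu(v)$ first and $\sigma(v)$ second. The other women tell the truth.

The matching $\nu$ is stable under the declared lists. A woman in $V$ has her
declared first choice. A woman $v\notin V$ could block only with a suitor $m$
for whom she is willing. Such a man has changed his wife, by the stability of
$\mu$. As $v$ is picky or in $F$, we have $v\ne s(m)$. So $(m,v)$ is unexposed,
and $x_{mv}<x_{m\,\nu(m)}<\beta_m$. If $v\in F$, this contradicts the
definition of $\beta_m$. If $v$ is picky, it makes her available to $m$,
contrary to Step 1. The definition of $\beta_m$ also shows that the women of
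$Z$ have no suitors at all.

Let $\nu'$ be the outcome of \NA. Every man weakly prefers $\nu'$ to the stable
matching $\nu$. Since the women of $Z$ have no suitors, the same $d$ women are
unmatched, and $\nu'(z)=\mu(z)$. Now, whenever $\sigma(v)$ has the same wife
under $\nu'$ as under $\nu$, he was rejected by $v$ during \NA, so $v$ ends with
her declared first choice $\nu(v)$. Apply this first to $u$, then to the women
with $\sigma(v)=h$, and then to the rest of $V$. It follows that $\nu'$ agrees
with $\nu$ on $V$, so the conspiracy is profitable. Each remaining man has
$\nu(m)=\mu(m)$, weakly prefers $\nu'$ to $\nu$, and is not better-off by
Theorem \ref{sisterhood}. Hence $\nu'=\nu$.
\end{proof}

To complete the proof of Theorem \ref{main}, take a usable $z$ with
$|F(z)|\le(1+\eps)\Lambda/4$, as given by Lemma \ref{trees}. By that lemma,
$(F(z),\{z\})$ is a barrier and $u(z)\notin F(z)$. As $\eps$ is arbitrary, Lemma
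\ref{upper} gives part (b). \qed

\section{Generalizations}\label{general}

\subsection{Blacklists and a Surplus of Women}

When $d=0$, Theorem \ref{main}(a) needs complete lists. With blacklists, a
smallest set of women that forces the woman-optimal stable matching consists of
women who strictly gain \cite{NNV}, and it attains $R_W\sim\ln n$.

A single extra woman removes this difference. The unmatched women are now
frozen in every profitable conspiracy, with or without blacklists. The
conspirators can no longer choose the smallest among many frozen sets, so the
factor $\ln\ln n$ disappears and the answer remains random in the limit.

\begin{thm}\label{unbalanced}
Fix $d\ge1$, and let $f$ be the size of the union of the frozen sets of the $d$
women who are unmatched under $\mu$. Then
\[
\frac f{\ln^2n}\longrightarrow\frac{d^2}{2G^2}\quad\text{in distribution},
\]
where $G$ is standard normal. With this $f$, for every fixed $\eps>0$,
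statements (a) and (b) of Theorem \ref{main} hold whp. Statement (a) holds even
if blacklists are allowed, and the conspiracy in (b) uses complete lists.
\end{thm}

\begin{proof}
Let $Z_0$ be the set of unmatched women and $F_0$ the union of their frozen
sets. By Lemma \ref{trees}, whp these sets are disjoint, and the limit law
follows. In particular whp $f\le\ell^{5/2}/2$, so $(F_0,Z_0)$ is a barrier by
the same lemma. By Lemma \ref{frozen}, the women of $Z_0$ receive no proposals
in any profitable conspiracy. Lemma \ref{lower} thus gives (a).

For (b), take a usable $z$ with $|F(z)|\le\Lambda$. The limit law has no atom at
$0$, so $\Lambda/f\to0$ in probability. By Lemma \ref{trees}, whp
$(F_0\cup F(z),Z_0\cup\{z\})$ is a barrier of size $(1+o(1))f$ that does not
contain $u(z)$. Apply Lemma \ref{upper}.
\end{proof}

Thus, although whp every stable matching leaves the women on the long side
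with average rank about $n/\ln n$ \cite{AKL}, lies from which every liar
strictly gains bring it down to the order of $\ln^2n$, and no further.

\section{Summary and Open Problems}

We have determined how far sisterhood can be carried in a uniformly random
market when every liar must gain. All but polylogarithmically many women can
be helped, and the average rank becomes polylogarithmic. Still, with $d=0$ and
complete lists, the women remain worse off than in their optimal stable
matching by a factor of about $\ln n/(4\ln\ln n)$ in average rank.

It is also asked in \cite{GF} how the total damage to the men compares with the
total gain of the women. For $d=0$, the conspiracy constructed above raises the
men's total rank by $(4+o(1))n^2\ln\ln n/\ln n$ and lowers the women's by
$(1+o(1))n^2/\ln n$. So whp the damage can exceed the gain by an unbounded
factor. We make no such claim about other conspiracies.

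Our construction enlists almost all the women, and uses full knowledge of the
preferences. It would be interesting to find the least number of liars that
attains the bounds of Theorem \ref{main}, and how much they need to know. It
would also be interesting to understand the frozen sets under the correlated
preferences suggested in \cite{GF}, where Lemma \ref{frozen} still holds but
the branching process need not be critical.

\end{document}
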